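# Memory Turnover, Consistent Learning, and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the limited memory model of Fudenberg and Levine (2014), a player stores $M$ observations and each period overwrites a random selection of them with the newest one. We ask whether the expected number overwritten, the *turnover*, matters apart from its effect on recency. It decides whether consistent players can learn Nash equilibrium. Consider rules that respond only to the stored frequencies and are weighted universally consistent against a nature that knows those frequencies. As memory grows and recency vanishes, such rules can play approximate Nash equilibrium in almost all periods of every finite game if and only if turnover goes to infinity. When it does, the rules can be taken to be uncoupled.

*JEL Classification Numbers:* C72, C73, D83

*Keywords:* Learning, Recency, Limited Memory, Universal Consistency, Mixed Equilibrium

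## 1. Introduction

Experimental subjects give recent observations more weight than old ones (Cheung and Friedman (1997)). Fudenberg and Levine (2014) model this with a memory of $M$ observations, of which an expected number $\kappa$ are replaced at random each period. They show that beliefs are then close to those from discounting the past at rate $\mu=\kappa/M$. They also construct rules that are weighted universally consistent and converge to strict Nash equilibrium, and they leave open what is possible when all equilibria are mixed.

Since a large memory approximates discounting at rate $\mu$, it might seem that only $\mu$ matters. We ask whether this is so. Can consistent players learn the same things by replacing one observation per period in a memory of size $1/\mu$ as by replacing many in a proportionally larger memory?

They cannot. If the turnover $\kappa$ is bounded, *all* sufficiently consistent rules spend nearly all their time far from equilibrium in the game of Jordan (1993). This holds even for rules that are discontinuous and designed for that game. If turnover exceeds a constant that does not depend on $\mu$, there are uncoupled consistent rules that spend nearly all their time at approximate equilibria in every game with the given action sets. Throughout, we require consistency against a nature that knows the player's beliefs, as it does under discounting.

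Earlier positive results give players more to work with. The procedures of Foster and Young (2006), Hart and Mas-Colell (2006) and Germano and Lugosi (2007) store a candidate strategy and test it. In Kakade and Foster (2008) and Foster and Hart (2018), players respond to a common calibrated forecast computed from the ordered record of everyone's play. Our players have no clock, no record of their own play, no record of the order of observations, and no control over what they remember.

Earlier negative results restrict the form of the response. Hart and Mas-Colell (2003) assume smoothness and uncoupledness. Benaïm and Hirsch (1999) and Benaïm, Hofbauer and Hopkins (2009) study smooth best responses, and Muthukumar, Phade and Sahai (2020) study monotone mean-based rules. Our only restriction on the response is consistency.

## 2. The Model

In each period a player chooses $a\in A$, observes $y\in Y$, and receives $u(a,y)\in[-1,1]$. Both sets are finite. We extend $u$ bilinearly and put $U(\phi)=\max_a u(a,\phi)$ for $\phi\in\Delta(Y)$. We write $e_y$ for the point mass at $y$ and $|\cdot|$ for the Euclidean norm.

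In a game there are $n\ge2$ players, each with at least two actions, and player $i$ observes the opponents' actions: $Y^i=A^{-i}$. For a mixed profile $x$, we let $x^{-i}\in\Delta(Y^i)$ be the product of the opponents' mixed actions. The profile is an *$\epsilon$-equilibrium* if $u^i(x^i,x^{-i})\ge U^i(x^{-i})-\epsilon$ for all $i$.

## 3. Recency and Turnover

### 3.1. Limited Memory

A $k,p,M$ memory holds $M$ observations, and its state is their frequency vector $\phi$. After $y$ is observed, $k$ stored observations are selected at random, and each is independently replaced by $y$ with probability $p$. The number $\ell$ replaced is binomial. We call its mean $\kappa=pk$ the *turnover*, and $\mu=\kappa/M$ the *recency*.

The next state $\phi'$ differs from $\phi$ by at most $\ell/M$ in each coordinate. Given $\phi$ and $y$,

$$\phi'-\phi=\mu(e_y-\phi+\xi),\qquad E\xi=0,\qquad E|\xi|^2\le 3/\kappa. \tag{1}$$

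Indeed, if $D$ counts the discards of each outcome, then $\kappa\xi=(\ell-\kappa)(e_y-\phi)-(D-\ell\phi)$. The two terms have mean zero, are uncorrelated, and have second moments at most $2\kappa$ and $\kappa$. It follows that

$$E|\phi'-\phi|^2\le\mu(2\mu+3/M). \tag{2}$$

Let $\bar\phi_t=(1-\mu)\bar\phi_{t-1}+\mu e_{y_t}$, with $\bar\phi_0=\phi_0$, be the discounted belief. Then $\phi_t-\bar\phi_t=\sum_{j\le t}\mu(1-\mu)^{t-j}\xi_j$ is a sum of martingale differences. So, whatever the turnover,

$$E|\phi_t-\bar\phi_t|^2\le 3/M. \tag{3}$$

### 3.2. Weighted Universal Consistency

A *rule* is any map $\alpha$ from memory states to $\Delta(A)$. Its weighted regret is

$$c_t=\max_a\sum_{j=1}^t\mu(1-\mu)^{t-j}\big[u(a,y_j)-u(\alpha(\phi_{j-1}),y_j)\big].$$

The rule is *$\epsilon$-consistent* if $\limsup_t Ec_t\le\epsilon$ for every initial memory and every strategy of nature. Nature may base $y_t$ on everything that occurred before period $t$, including $\phi_{t-1}$.

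This last provision follows the convention of Ben-Eliezer and Yogev (2020) for randomly maintained samples. In Fudenberg and Levine (2014) nature sees only actions and outcomes, which reveal $\bar\phi_t$ but not the discards. The provision strengthens Theorems 1 and 3, and it is used in the proof of Theorem 2.

### 3.3. Long-Run Play

In a game, each player has a $k,p,M$ memory and discards independently of the others. The memories form a finite Markov chain. *Play* at a state is the profile of mixed actions used there. The frequency of visits to states converges almost surely to a stationary distribution, so bounds that hold for all stationary distributions also hold for long-run frequencies. Rules are *uncoupled* if no player's rule depends on the others' payoffs.

We use the following comparison of entry and exit times, in the spirit of Ellison (2000).

**Lemma 1.** *Suppose that from each state in a set $\mathcal E$, with probability at least $q$, the chain begins within $T$ periods a run of $L$ periods outside $\mathcal E$. Then every stationary distribution $\pi$ has $\pi(\mathcal E)\le T/(qL)$.*

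*Proof.* Consider the dates at which the chain is in $\mathcal E$ and such a run follows. Each is one of the $T$ dates preceding the start of a maximal run outside $\mathcal E$ of length at least $L$. These starts are at least $L$ apart, so the dates have density at most $T/L$. Under $\pi$ their expected density is at least $q\pi(\mathcal E)$. □

## 4. Approximate Universal Consistency at Any Turnover

We adapt the potential argument of Fudenberg and Levine (1995) to random memories.

**Theorem 1.** *Suppose $|V-U|\le\delta$ and, for all $\phi$ and $y$,*

$$EV(\phi')-V(\phi)\le\mu\big[u(\alpha(\phi),y)-U(\phi)+\delta\big]. \tag{4}$$

*Then $\alpha$ is $\big(3\delta+\sqrt{3|Y|/M}\big)$-consistent.*

*Proof.* By (4), $EV(\phi_t)\le(1-\mu)EV(\phi_{t-1})+\mu[Eu(\alpha(\phi_{t-1}),y_t)+2\delta]$. Iterating, $EU(\phi_t)$ exceeds the expected weighted payoff by at most $3\delta+o(1)$. By (3), $EU(\bar\phi_t)\le EU(\phi_t)+\sqrt{3|Y|/M}$. Finally, the weighted payoff of the best fixed action is within $(1-\mu)^t$ of $U(\bar\phi_t)$. □

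For example, let $\zeta=\delta/\log|A|$ and let $\hat\alpha(\phi)[a]\propto e^{u(a,\phi)/\zeta}$ be the logit rule. The function $V_0(\phi)=\zeta\log\sum_a e^{u(a,\phi)/\zeta}$ satisfies

$$|V_0-U|\le\delta,\qquad \nabla V_0(\phi)=u(\hat\alpha(\phi),\cdot),\qquad u(\hat\alpha(\phi),\phi)\ge U(\phi)-\delta. \tag{5}$$

By (1), (2) and Taylor's theorem, (4) holds with $2\delta$ once $\mu$ and $1/M$ are small. Thus consistency by itself places no demand on turnover.

## 5. Cycling with Bounded Turnover

In Jordan's game three players, indexed modulo 3, choose $a^i=\pm1$ and receive $-a^ia^{i+1}$. Let $m_i$ be the mean action of player $i$ in a $1/4$-equilibrium. If $|m_{i+1}|\ge1/2$, then $m_i$ has the opposite sign and $|m_i|\ge1/2$. Going around the cycle gives a contradiction. Hence in a $1/4$-equilibrium every action has probability greater than $1/4$.

**Theorem 2.** *For all $\bar\kappa,\delta>0$ there are $\epsilon>0$ and $M_0$ with the following property. If $\kappa\le\bar\kappa$, $M\ge M_0$, and the players in Jordan's game use any $\epsilon$-consistent rules, then under every stationary distribution play is a $1/4$-equilibrium with probability at most $\delta$.*

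Fix $\bar\kappa$ for the rest of the section. Since $P(\ell\ge1)\ge1-e^{-\kappa}\ge\kappa/(1+\kappa)$, we have $E[\ell\mid\ell\ge1]\le1+\bar\kappa$. So with $\bar\ell=2(1+\bar\kappa)$ we have $P(\ell\le\bar\ell\mid\ell\ge1)\ge1/2$.

Suppose all frequencies are at least $\gamma$ and $M$ is large. Given $\ell\le\bar\ell$, any prescribed list of $\ell$ outcomes is discarded with probability at least $(\gamma/2)^{\bar\ell}$. Two lists will matter. The memory *holds* if all discards equal the current outcome, so that $\phi$ is unchanged. It *swaps out* $y'$ if one discard is $y'$ and the rest equal the current outcome.

Let $s_i$ be the average action of player $i+1$ in the memory of player $i$, so that the best response is $-\operatorname{sgn}s_i$. We first show that consistency pins down the rule state by state. Schneider and Vodrahalli (2024) obtain a statement of this kind for a window of recent observations, whose contents nature can keep fixed. Here nature has to keep steering a random memory back to the state.

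**Lemma 2.** *For each $\gamma\in(0,1)$ there are $\epsilon>0$ and $M_0$ such that, if $M\ge M_0$, an $\epsilon$-consistent rule plays $-\operatorname{sgn}s_i$ with probability at least $1-\gamma$ at every memory with $|s_i|\ge\gamma$ and all frequencies at least $\gamma$.*

*Proof.* Let $\phi^*$ be such a memory, say with $s_i\ge\gamma$. Put $v=M(\phi-\phi^*)$, an integer vector with sum zero. With probability $1-\gamma/4$, let nature draw from $\phi^*$. Otherwise let it choose an outcome $y(v)$ that minimizes $v(y)$.

At every state the mean of $a^{i+1}$ is then at least $\gamma/2$, so action $+1$ loses at least $\gamma$ relative to action $-1$. Averaging the regret over time gives

$$\epsilon\ge\gamma\,\pi(\phi^*)\,\alpha(\phi^*)[+1]$$

for a stationary distribution $\pi$ of the memory. It suffices to bound $\pi(\phi^*)$ below in terms of $\gamma$ and $\bar\kappa$.

The mean change in $v$ is $\kappa[(\gamma/4)(e_{y(v)}-\phi^*)-v/M]$, and

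$$\langle v,e_{y(v)}-\phi^*\rangle=-\sum_y\phi^*(y)\,(v(y)-\min v)\le-\gamma\|v\|_\infty .$$

The squared length of the change has mean at most $2E\ell^2\le2\kappa(1+\bar\kappa)$. Under $\pi$ the mean change in $|v|^2$ is zero, so $E_\pi\|v\|_\infty\le4(1+\bar\kappa)/\gamma^2$. Hence $\pi(\|v\|_1\le R)\ge1/2$, where $R=\lceil32(1+\bar\kappa)/\gamma^2\rceil$.

Delete the periods with $\ell=0$. These are independent of the state, so $\pi$ remains stationary. If $0<\|v\|_1\le R$, then with probability at least some $c(\gamma,\bar\kappa)>0$ nature chooses $y(v)$ and the memory swaps out a $y'$ with $v(y')>0$. This lowers $\|v\|_1$ by 2. So the stationary chain visits $\phi^*$ within $R$ steps with probability at least $c^R/2$, and $\pi(\phi^*)\ge c^R/(2R+2)$. □

A *best response path* is a Lipschitz path with $\dot\phi^i=g^i-\phi^i$ almost everywhere. Here $g^i\in\Delta(Y^i)$ is concentrated on outcomes in which each opponent $j$ with $s_j\ne0$ plays $-\operatorname{sgn}s_j$. Let $\Omega$ be the set of belief profiles with all frequencies positive and $\max_i s_i>0>\min_i s_i$. The next lemma records what we need about the cycle studied by Jordan (1993) and Gaunersdorfer and Hofbauer (1995).

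**Lemma 3.** *There are a compact $\Omega_0\subset\Omega$ and a time $T_0$ such that every best response path starting in $\Omega$ lies in $\Omega_0$ from time $T_0$ on.*

*Proof.* When $s_{i+1}\neq0$ we have $\dot s_i=-\operatorname{sgn}s_{i+1}-s_i$. In $\Omega$ at most one $s_i$ is zero, and it leaves zero at once. When none is zero, exactly one $s_i$ has the same sign as $s_{i+1}$. Its modulus falls at rate $1+|s_i|$, while the other two moduli rise at rates $1-|s_j|$. It crosses zero within time $\log2$, and then $s_{i-1}$ takes over its role. So the path stays in $\Omega$ and passes cyclically through six phases, one for each nonconstant sign pattern.

The sum $\sum_i|s_i|$ has derivative $1-\sum_i|s_i|$, so it is at least $1/2$ after time $\log 2$. Suppose a phase begins with falling modulus $a$ and rising moduli $b$ and $0$. It lasts $\log(1+a)$, and the next begins with

$$a'=\frac{a+b}{1+a},\qquad b'=\frac{a}{1+a}.$$

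So after a bounded time every phase has $a\ge1/4$ and $b\ge1/5$. During such a phase one coordinate has modulus at least $1/5$. The other two have the opposite sign, with moduli summing to at least $a/2\ge1/8$.

Finally, these phases last between $\log(5/4)$ and $\log 2$, and each pair of opponents' actions is played in one of the six. Thus after six more phases all frequencies are bounded away from zero. □

*Proof of Theorem 2.* Delete the periods in which nobody discards, which does not change the stationary distributions. A period is retained with probability between $\kappa/(1+\bar\kappa)$ and $3\kappa$. In a retained period the mean change in $\phi^i$ is therefore $\mu'(g^i-\phi^i)$, where $g^i$ is the opponents' play and $1/(3M)\le\mu'\le(1+\bar\kappa)/M$. The conditional mean of $e^{\ell}$ is bounded in terms of $\bar\kappa$. Count $1/\mu'$ retained periods as one unit of time.

*Tracking.* Given $T,\gamma_1,\rho>0$, there is $c>0$ such that the following holds for all small $\epsilon$ and large $M$. From any state with frequencies at least $\gamma_1$, with probability at least $1-e^{-cM}$ the process stays within $\rho$ of some best response path for time $T$.

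This is a standard approximation (see Benaïm, Hofbauer and Sorin (2005)). Consider paths for which $\mu'\le\gamma$, the martingale part stays below $\gamma$, and the conclusion of Lemma 2 holds with $\gamma$. As $\gamma\to0$ their frequencies stay above $\gamma_1e^{-T}-o(1)$. By the Arzelà–Ascoli theorem they have limit points, and these are best response paths. So for some $\gamma>0$ all are within $\rho$ of one. The martingale part has $O(M)$ increments, each of size $O((\ell+1)/M)$. By the exponential maximal inequality it exceeds $\gamma$ with probability exponentially small in $M$.

*Leaving the cycle is slow.* Let $\Omega_1\subset\Omega$ be a compact neighborhood of $\Omega_0$. By tracking and Lemma 3, a process starting in $\Omega_1$ is in $\Omega_1$ throughout $[T_0,3T_0]$, except with probability $e^{-c_0M}$. Here $c_0$ depends only on $\bar\kappa$. Repeating this, with probability at least $1/2$ it begins at time $T_0$ a run of $e^{c_0M/2}$ periods in $\Omega_1$. By Lemma 2, play in $\Omega_1$ is not a $1/4$-equilibrium when $\epsilon$ is small.

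*Reaching the cycle is faster.* Let $\gamma_0=\delta/500$ and $0<h<\gamma_0/20$, and start from a state with all frequencies at least $\gamma_0$. We will reach $\max_i s_i\ge h$ and $\min_i s_i\le-h$.

If all $s_i\ge h$, or all $s_i\le-h$, then nearby best response paths bring some $s_i$ to zero within time $\log 2$. With probability at least $1/2$ the process then has some $|s_i|<h$ and all frequencies at least $\gamma_0/3$. It remains to treat such a state.

If $|s_{i+1}|<h$ as well, take an action that player $i+2$ currently plays with probability at least $1/2$. Require repeatedly that he play it, that memory $i+1$ swap out an observation in which he played the other action, and that the other two memories hold. His own memory holds, so his play does not change. Each repetition moves $s_{i+1}$ by $2/M$ and has probability bounded below in terms of $\gamma_0$ and $\bar\kappa$. After at most $hM+1$ repetitions, $|s_{i+1}|\ge h$.

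For small $\epsilon$, Lemma 2 now makes player $i+1$ play $-\operatorname{sgn}s_{i+1}$ with probability at least $1/2$. In the same way, at most $hM+1$ further periods give $s_i$ that sign and modulus at least $h$. Frequencies stay above $\gamma_0/6$ throughout. Tracking and Lemma 3 then bring the process to $\Omega_1$ with probability at least $1/2$.

All this takes $O(M)$ periods and has probability at least $e^{-ChM}$ for large $M$, where $C$ depends only on $\gamma_0$ and $\bar\kappa$. Choose $h$ with $Ch\le c_0/4$, and then choose $\epsilon$. Let $\mathcal E$ be the set of states with $1/4$-equilibrium play and all frequencies at least $\gamma_0$. Lemma 1 gives $\pi(\mathcal E)=O(Me^{-c_0M/4})$.

*Small frequencies.* Take a smooth $f$ with $0\le f'\le1$, $f'=1$ on $[0,\gamma_0]$, and $f'=0$ above $2\gamma_0$. Let $q=\phi^i(y)$. Stationarity of $f(q)$ in the original chain and (2) give

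$$E_\pi[f'(q)g^i(y)]=E_\pi[f'(q)q]+o(1)\le2\gamma_0+o(1)$$

as $M\to\infty$. At a $1/4$-equilibrium $g^i(y)>1/16$. Summing over the twelve pairs $(i,y)$, the $1/4$-equilibrium states outside $\mathcal E$ have probability at most $384\gamma_0+o(1)$. The total is below $\delta$ for large $M$. □

## 6. Nash Equilibrium with High Turnover

**Theorem 3.** *Fix the action sets and $\epsilon>0$. There are $\kappa_0,\mu_0,c>0$ such that, whenever $\kappa\ge\kappa_0$ and $\mu\le\mu_0$, there are uncoupled $\epsilon$-consistent rules with the following property. In every game and under every stationary distribution, play is an $\epsilon$-equilibrium with probability at least $1-\epsilon$. If $|A^{-i}|\ge3$ for all $i$, the probability is at least $1-e^{-c/\mu}$.*

The proof is in the Appendix. By (1), an observation moves beliefs by order $\mu$, while random discarding blurs them by order $\mu/\sqrt\kappa$. With high turnover, the position of $\phi$ on scales finer than $\mu$ therefore survives for many periods, and it can be read as a set of counters.

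The counters tell the player when recent outcomes match a profile in which his own part is nearly optimal. He plays that part for as long as the match continues, which costs almost no regret. When all players do this together, they can move from a cycle to an equilibrium much more easily than sampling error can move them back.

Theorems 2 and 3 together answer our question.

**Corollary.** *Take a sequence of memories with $\mu\to0$ and $M\to\infty$. Then $\kappa\to\infty$ if and only if every finite game admits rules along the sequence that are $\epsilon$-consistent and play an $\epsilon$-equilibrium with stationary probability at least $1-\epsilon$, with $\epsilon\to0$.*

Unlike the case of strict equilibrium, the conclusion cannot be improved to convergence with probability one. Suppose that in Jordan's game some recurrent class contained only states with $1/4$-equilibrium play. All profiles have positive probability at those states, so the class would contain a state in which player 1 remembers a single outcome $y$. If nature repeats $y$, that memory never changes, and his regret exceeds $1/2$. So for any $k,p,M$ and any $1/2$-consistent rules, play fails to be a $1/4$-equilibrium infinitely often.

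## 7. Conclusion

Large memories with the same recency generate nearly the same beliefs, and when recency is slight all of them support consistent learning. They differ in what consistent players can learn together. Equilibrium play in all games is possible when $M$ is a sufficiently large multiple of $1/\mu$, and the multiple must grow with the accuracy demanded.

The rules in Theorem 3 establish what the model permits. They may take a long time to reach equilibrium, and we do not offer them as a description of behavior. We also do not know whether Theorem 2 holds when the discards are hidden from nature.

## Appendix

*Proof of Theorem 3.* Let $\delta=\epsilon/24$. Each player rounds his payoffs toward zero to multiples of $\delta$. This changes regrets and equilibrium gaps by at most $2\delta$ and leaves finitely many games. It suffices to obtain $22\delta$-consistency and $2\delta$-equilibrium play in these games. In Steps 1–6 we assume $|Y^i|\ge3$ for all $i$. We omit the player index where possible.

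Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Let $I(s)=\int_0^s\chi$, so $|I|\le2$.

**Step 1: Anchors.** Player $i$ *accepts* a profile $x$ if $u^i(x^i,x^{-i})>U^i(x^{-i})-\delta$. In each game, the completely mixed profiles that everyone accepts form a nonempty open set. Choose a rational profile in this set and call it the game's *anchor*. Do this so that the anchors of different games differ in every player's component.

For each anchor $z$ that player $i$ accepts, whichever game it was chosen for, call $z^{-i}$ one of his *anchor points*. For these $z$ put $h_z=\phi-z^{-i}$ and $d_z=u(z^i,\cdot)-u(\hat\alpha(z^{-i}),\cdot)$, and define

$$\beta=\hat\alpha+\sum_z\chi\Big(\frac{|h_z|}{\eta}\Big)\chi\Big(\frac{\langle d_z,h_z\rangle}{\eta^2}\Big)(z^i-\hat\alpha),$$

$$V_1=V_0+\eta^2\sum_z\chi\Big(\frac{|h_z|}{\eta}\Big)I\Big(\frac{\langle d_z,h_z\rangle}{\eta^2}\Big).$$

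For small $\eta$ the summands have disjoint supports. Differentiation and (5) give $\nabla V_1=u(\beta,\cdot)+O(\eta)$. So we can fix $\eta$ such that

$$|V_1-U|\le2\delta,\qquad|\nabla V_1-u(\beta,\cdot)|\le\delta,\qquad u(\beta(\phi),\phi)\ge U(\phi)-2\delta. \tag{6}$$

The rule $\beta$ is smooth and completely mixed. It equals $z^i$ on an open ball around each anchor point $z^{-i}$.

**Step 2: Routes.** A *leg* with profile $x$ moves beliefs according to $\dot\phi^i=x^{-i}-\phi^i$. Say that player $i$ is *willing* to play $x$ at $\phi^i$ if either

(a) he accepts $x$ and $\phi^i$ is not one of his anchor points, or

(b) $\beta^i=x^i$ on a neighborhood of $\phi^i$.

A *route* consists of at most three legs with rational, completely mixed profiles, along which all players are always willing. Its last leg has infinite duration. The profile of that leg is an anchor $z$ accepted by all, and beliefs on it lie in the balls where $\beta^i=z^i$.

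There is a route from every belief profile in every game. Let $S$ be the set of players who start at one of their anchor points, say $z_i^{-i}$. If $S$ contains everyone and the $z_i$ coincide, one leg suffices.

Otherwise set $x^i=z_i^i$ for $i\in S$. Give the remaining players rational, completely mixed actions that differ from their components of all anchors. Take these close enough to an equilibrium of the game with $S$ held fixed that those players accept $x$. Then $x^{-i}\ne z_i^{-i}$ for every $i\in S$. Along a short leg with profile $x$ everyone is willing, and at its end nobody is at an anchor point.

Next let $z$ be the game's anchor. Choose a rational $x$ that everyone accepts, so near $z$ that each $x^{-i}$ lies in the ball around $z^{-i}$. We may require that $x^{-i}$ lie on no line joining the current $\phi^i$ to an anchor point. Indeed, product distributions affinely span $\Delta(Y^i)$, which has dimension at least two, so each such line excludes only a proper algebraic set of profiles. The leg with profile $x$ meets no anchor point and eventually enters all the balls. Finish with profile $z$.

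Willingness is an open condition, so the same profiles and durations give routes from a compact neighborhood of the starting point. Finitely many such neighborhoods cover all starting points in all games. We obtain a finite set $X$ of profiles and an $r>0$, smaller than the radii of the balls, such that:

$(*)$ At beliefs within $r$ of a chosen leg with profile $x$, either $\beta^i=x^i$, or $i$ accepts $x$ and is at least $2r$ from his anchor points.

Stop each last leg when all beliefs are within $r/4$ of their limits. The durations of routes are then bounded.

From now on, $C$ and the constants in $O(\cdot)$ depend only on the objects chosen so far. Let $\sigma>0$ be a small parameter. Given $\sigma$, we choose in order $K,\lambda,N,B,\tau$, the intervals of Step 3, $\kappa_0\ge1$, and finally $\mu_0$. Note that $M\ge1/\mu_0$ is then large.

**Step 3: Counters.** An *$x$-round* is a sequence of $K$ pure profiles in which each profile $a$ occurs $Kx(a)$ times. Choose $K$ so that these numbers are integers for all $x\in X$, and so that $K$ independent draws from $x$ form an $x$-round with probability at least $e^{-\sigma K}$. This is possible because $Kx$ is the most likely of polynomially many count vectors. Choose $0<\lambda\le\sigma^3$ with $8|Y^i|\lambda K\le\sigma^2$ for all $i$.

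For each player $i$, each $x\in X$ and each $y\in Y^i$, there will be a counter with values in $\mathbb R/\mathbb Z$. Its *ideal increment* when $y'$ is observed is

$$\lambda^i_{x,y}\big(1\{y'=y\}-x^{-i}(y)\big). \tag{7}$$

Take the $\lambda^i_{x,y}\in[\lambda,(1+\sigma)\lambda]$ so that they and 1 are linearly independent over the rationals.

Fix a pure profile $a_0$. The ideal increments under $a_0$ are nonzero rational multiples of the $\lambda^i_{x,y}$. By Kronecker's theorem, their multiples are dense in the torus of all counters. Hence there is $N\ge1$ such that at most $N$ ideal steps under $a_0$ bring all counters from any values to within $\lambda$ of any other values.

Over an $x$-round, counter $(i,x',y)$ ideally advances by $\lambda^i_{x',y}K(x^{-i}(y)-x'^{-i}(y))$. Choose a multiple $B$ of $K$, with $B\ge N/\sigma^2$, so large that each nonzero advance adds up to at least a full turn in $B/K$ rounds. Choose $0<\tau\le\sigma\lambda$ so that $16B\tau$ times the number of counters is at most $\lambda$.

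We now read the counters off the memory. For irrational $q$, the multiples of $q$ are dense modulo 1. So for each counter there is an integer $m$ with

$$(\lambda^i_{x,y}+m)\,q\ \text{ within distance less than }\tau\text{ of }\ \lambda^i_{x,y}\,x^{-i}(y)\pmod 1. \tag{8}$$

The same integers work in a neighborhood of $q$. Hence there are finitely many disjoint closed intervals $J\subset(0,1)$, of total length at least $1-\sigma^2$, on each of which every counter has an integer $m_J$ satisfying (8). For each counter take a smooth $F$ on $[0,1]$ equal to $(\lambda^i_{x,y}+m_J)q$ on each $J$, and define

$$\theta_{x,y}(\phi)=F(\phi(y))/\mu\pmod 1.$$

If $q=\phi(y)\in J$, then by (1) the actual increment is

$$(\lambda^i_{x,y}+m_J)\big(1\{y'=y\}-q+\xi(y)\big),$$

plus a remainder of at most $\|F''\|_\infty|\phi'-\phi|^2/\mu$. The term $m_J1\{y'=y\}$ vanishes modulo 1. Call the distance on the circle between the actual and ideal increments the *error*. By (1), (2) and (8), for large $\kappa_0$ and small $\mu_0$,

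$$E[\text{error}]\le2\tau\quad\text{whenever }\phi(y)\in\textstyle\bigcup J. \tag{9}$$

This is the step that requires high turnover.

**Step 4: The rule and its consistency.** Let $\psi_0:[0,1]\to[0,1]$ be smooth, zero outside $\bigcup J$, and equal to 1 except on finitely many intervals of total length at most $2\sigma^2$. Put

$$\psi(\phi)=\prod_y\psi_0(\phi(y))\prod_z\big(1-\chi(|h_z|/r)\big),$$

where $z$ runs over the anchors the player accepts. Represent $\theta_x=(\theta_{x,y})_y$ in $(-1/2,1/2]^Y$, and put

$$G_x(\theta)=\chi(|\theta_x|/\sigma)\prod_{x'\ne x}\big(1-\chi(|\theta_{x'}|/\sigma)\big),\qquad b_x(\phi)=u(x^i,\cdot)-u(\beta(\phi),\cdot).$$

Then $\sum_xG_x\le1$. With sums over the $x\in X$ that the player accepts, his rule is

$$\alpha=\beta+\sum_xw_x(x^i-\beta),\qquad w_x=\psi\,G_x\,\chi\big(\langle b_x,\theta_x\rangle/\sigma^2\big),$$

evaluated at $\theta=\theta(\phi)$. The anchors, $X$, $r$ and the counters are common to all games, so the rules are uncoupled. Each rule is a mixture of $\beta$ and the $x^i$. Hence every pure profile always has probability at least some $\nu>0$ that does not depend on $\sigma$.

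For consistency, define

$$\Phi(\phi,\theta)=\sigma^2\psi(\phi)\sum_xG_x(\theta)\,I\big(\langle b_x(\phi),\theta_x\rangle/\sigma^2\big).$$

This is smooth on the torus, because $G_x$ vanishes unless $|\theta_x|<2\sigma$. Setting $w_x=0$ for profiles that are not accepted, we have $\nabla_{\theta_x}\Phi=w_xb_x+O(\sigma)$. The second derivatives in $\theta$ are $O(\sigma^{-2})$.

Suppose $y$ is observed, and split the change in $\Phi$ into three parts.

First give $\theta$ its ideal increment, which for $\theta_x$ is $\lambda(e_y-x^{-i})+O(\sigma\lambda)$. Since $\lambda\le\sigma^3$, this changes $\Phi$ by

$$\lambda\sum_xw_x\langle b_x,e_y-x^{-i}\rangle+O(\sigma\lambda)\le\lambda\big[u(\alpha,y)-u(\beta,y)+\delta+C\sigma\big].$$

The inequality holds because acceptance of $x$ implies $\langle b_x,x^{-i}\rangle\ge-\delta$.

Next add the errors. They have no effect if $\psi(\phi)=0$. Otherwise (9) bounds their expected effect by $C\tau\le C\sigma\lambda$.

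Finally replace $\phi$ by $\phi'$ in the first argument. The function $\Phi$ does not depend on $\mu$, so by (2) the expected effect is at most $\sigma\lambda$ when $\mu_0$ is small.

By (1), (2) and (6), we also have $EV_1(\phi')-V_1(\phi)\le\mu[u(\beta,y)-U(\phi)+5\delta]$ for small $\mu_0$. So if $C\sigma\le\delta$, the function

$$V(\phi)=V_1(\phi)+(\mu/\lambda)\,\Phi(\phi,\theta(\phi))$$

satisfies the hypotheses of Theorem 1 with $7\delta$. As $M$ is large, $\alpha$ is $22\delta$-consistent.

**Step 5: Following a route.** We claim that from any state, with probability at least $e^{-C\sigma/\mu}$, within $C/\mu$ periods all beliefs come within $r/2$ of the points $z^{-i}$ of an anchor $z$ accepted by everyone. We follow the route from Step 2 one leg at a time. Let $x$ be the profile of the current leg.

We first move every frequency away from its target. If $a_0$ is repeated, each coordinate of the discounted belief moves monotonically toward 0 or 1. Since $x$ is completely mixed, it spends at most $C\sigma/\mu$ periods within $2\sigma$ of $x^{-i}(y)$. So at some date before $C\sigma/\mu$ no coordinate is that close. By (3), with probability at least $\nu^{C\sigma/\mu}/2$, the profile $a_0$ is played until that date and

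$$|\phi^i(y)-x^{-i}(y)|\ge\sigma\quad\text{for all }i,y, \tag{10}$$

while beliefs have moved by at most $C\sigma$.

We then proceed in *blocks*. A block opens with at most $N$ periods of $a_0$. Their number is chosen so that, ideally, all counters belonging to $x$ come within $\lambda$ of 0 and all others within $\lambda$ of $1/2$. These periods are followed by $B/K$ $x$-rounds.

The block is *regular* if $\psi_0=1$ within $3\mu B$ of each initial frequency $\phi^i(y)$. It *succeeds* if the actions have the form just described and

(i) the sum of $|\xi|$ over all its periods and players is at most 1;

(ii) if it is regular, the errors of each counter sum to at most $\lambda$.

Under (i), each frequency moves by at most $3\mu B$ during the block. Feed the memories any fixed action sequence of the required form. By (1), (i) fails with probability at most $1/4$ when $\kappa_0$ is large. By (9) and the choice of $\tau$, the probability that (i) holds and (ii) fails is at most $1/4$.

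The probability of a joint path of actions and memories is the product of these memory transition probabilities and the probabilities of the actions along it. So every block succeeds with probability at least $\nu^{2B}/2\ge e^{-CB}$.

A regular block starting within $r/2$ of the leg does much better. Suppose (i) and (ii) hold. During the rounds, every coordinate of $\theta_x$ stays within $4\lambda K$ of zero, so $|\theta_x|\le\sigma$ and $|\langle b_x,\theta_x\rangle|\le\sigma^2$. Now consider $x'\ne x$. If $x'^{-i}=x^{-i}$, the coordinates of $\theta_{x'}$ stay near $1/2$. Otherwise some coordinate ideally advances by a fixed nonzero amount, of size at most $\sigma$, per round, and makes at least one full turn. In either case $|\theta_{x'}|\ge2\sigma$ in all but $C\sigma B$ periods.

Outside these exceptional periods, $G_x=1$ and $G_{x'}=0$ for $x'\ne x$. By $(*)$, either $\beta^i=x^i$ or $w_x=1$, so play is exactly $x$. The action probabilities along the path therefore have product at least

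$$\nu^{N+C\sigma B}\prod_tx(a_t),$$

where $t$ runs over the periods in the rounds. Summing over all choices of $x$-rounds, the block succeeds with probability at least $e^{-C\sigma B}$.

For small $\mu_0$, a successful block changes $\phi^i$ by

$$\mu B\big(x^{-i}-\phi^i+O(\sigma^2)\big). \tag{11}$$

Thus $\lfloor T/(\mu B)\rfloor$ successful blocks trace a leg of duration $T$. Counting the moves made to obtain (10), beliefs stay within $C\sigma\le r/4$ of the route.

By (10), (11) and the bound on durations, each frequency moves monotonically during a leg, by at least $\mu B\sigma/C$ per block. The values of a frequency that make a block irregular lie in intervals of total length at most $3\sigma^2$, whose number is bounded independently of $\mu$. So for small $\mu_0$, any successful sequence contains at most $C\sigma/(\mu B)$ irregular blocks, out of at most $C/(\mu B)$ in all. Multiplying the conditional lower bounds proves the claim.

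**Step 6: Staying at an anchor.** While every $\phi^i$ is within $r$ of $z^{-i}$, we have $\psi=0$ and play is $z$. Until it leaves this region, the process agrees with one in which $z$ is played forever. For that process,

$$\phi_t-z^{-i}=(1-\mu)^t(\phi_0-z^{-i})+\mu\sum_{j\le t}(1-\mu)^{t-j}\omega_j,\qquad\omega_j=e_{y_j}-z^{-i}+\xi_j.$$

The coordinates of $\omega_j$ are martingale differences bounded by $1+\ell/\kappa$, and $Ee^{\ell/\kappa}\le e^{e-1}$ for $\kappa\ge1$. Hence $E[e^{s\omega_j(y)}\mid\text{past}]\le e^{Cs^2}$ for $|s|\le1$.

The Chernoff bound now gives a $c>0$, independent of $\sigma$, with the following property. If all beliefs start within $r/2$ and $\mu_0$ is small, the process is outside the region at any given date with probability at most $e^{-3c/\mu}$. So with probability at least $1/2$, play is $z$ for $e^{2c/\mu}$ consecutive periods.

Fix $\sigma$ small enough for the earlier requirements and so that the exponent in Step 5 satisfies $C\sigma\le c/2$. Let $\mathcal E$ be the set of states at which play is not a $\delta$-equilibrium. For small $\mu_0$, Lemma 1 gives

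$$\pi(\mathcal E)\le(C/\mu)\,e^{c/(2\mu)}e^{-2c/\mu}\le e^{-c/\mu}\le\epsilon .$$

**Step 7: The remaining games.** If some $|Y^i|=2$, there are two players and one of them, say player 1, has two actions. Here the logit rules of Section 4 suffice, by a planar argument of the kind used by Benaïm and Hirsch (1999) and Berger (2005).

Let $q$ be the frequency of player 1's first action in player 2's memory. Let $s$ be the payoff advantage of that action against player 1's memory. Play is a smooth function of $(q,s)$. The mean change in $(q,s)$ is $\mu$ times a vector field

$$H(q,s)=\big(P(s)-q,\;Q(q)-s\big),$$

where $P(s)$ is the probability that player 1 uses his first action and $Q(q)$ is its advantage against player 2's logit response.

Let $\mu\to0$ with $\kappa\ge1$. By (2), any weak limit $\pi$ of stationary laws of $(q,s)$ satisfies $\int\langle\nabla f,H\rangle\,d\pi=0$ for all smooth $f$. So $\pi$ is invariant under the flow of $H$, and by Poincaré recurrence it is concentrated on recurrent points. Recurrent points of a planar flow are rest points or periodic, and there are no periodic orbits because $H$ has divergence $-2$.

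At a rest point each player's mixed action is the logit response to the other's, so play is a $\delta$-equilibrium by (5). On an open neighborhood of the rest points it is a $2\delta$-equilibrium. The stationary probability of this neighborhood tends to one, uniformly over the finitely many games. □
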